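# Every Generalised Inverse is a Moore–Penrose Inverse after Reparametrisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an overparametrised system, the update direction of the natural gradient method depends on a choice of generalised inverse of the Gram matrix. The usual choice, the Moore–Penrose inverse, gives a direction that changes under reparametrisation. We ask which directions can be produced in this way, and show that all of them can. On the open dense set where the Gram matrix has locally constant rank, every continuous generalised inverse gives exactly the Moore–Penrose direction of some $C^1$ reparametrisation, for all objective functions at once. The reparametrisation is built by convex integration and can be taken uniformly as close to the identity as desired. The statement fails for $C^2$ reparametrisations. In the analytic category it holds locally if and only if the rank $n$ and the corank $k$ of the Gram matrix satisfy $(n-1)(k-1)\le 1$.

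## 1 Introduction

The natural gradient method of Amari [1] updates the parameters along a solution $v$ of $Gv=\nabla\mathcal L$, where $G$ is the Gram matrix of a metric on the model. For overparametrised models this system has many solutions, and a generalised inverse of $G$ selects one. The Moore–Penrose (MP) inverse selects the shortest. Van Oostrum, Müller and Ay [13] showed that the image of the selected vector on the model is invariant under reparametrisation, while the MP vector on the parameter space is not. The dependence of the MP inverse on coordinates is also known for neural networks [12] and in robotics [5]. Kristiadi, Dangel and Hennig [9] explain such effects by the Euclidean metric that coordinates implicitly carry.

These works show that the MP direction can change. Here we determine how much. By [13, Remark 2], a reparametrisation has the same effect as a change of inner product on the parameter space. The inner products obtained in this way are all flat, so one would expect them to produce only special generalised inverses. A count supports this expectation: if $G$ has rank $n$ and corank $k$, a rule for selecting solutions involves $nk$ functions, whereas a reparametrisation involves only $n+k$. We prove that this count gives the correct local answer for analytic reparametrisations (Theorem 2). For $C^1$ reparametrisations there is no restriction at all, even globally (Theorem 1). In that class, being the MP inverse in some parametrisation does not distinguish one continuous generalised inverse from another.

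Geometrically, we look for a diffeomorphism between Euclidean domains that makes two given distributions orthogonal. We use the iteration of Nash [11] and Kuiper [10], which Gromov [7] developed into convex integration and which was applied to metrics on subbundles in [2]. Nash and Kuiper oscillate in normal directions, and a diffeomorphism has none. Our main new ingredient is a corrugation in codimension zero that corrects an error of any size while keeping the Jacobian determinant positive. The closest work on the analytic side concerns the opposite problem, in which the metric is given and orthogonal foliations are sought; see DeTurck and Yang [4] and Grant and Vickers [6].

## 2 The natural parameter gradient

We use the setting of [13]. Thus $\phi\colon\Xi\to\mathcal Z$ is a smooth map from an open set $\Xi\subset\mathbb R^d$ to a Riemannian manifold $(\mathcal Z,g)$, and $G_{ij}=g(\partial_i\phi,\partial_j\phi)$. For a smooth objective $\mathcal L\colon\mathcal Z\to\mathbb R$, the Euclidean gradient of $\mathcal L\circ\phi$ at $\xi$ is written $\nabla_\xi\mathcal L$. We put
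$$V_\xi=\ker d\phi_\xi=\ker G(\xi).$$
Let $\Xi_0$ be the set of points near which the rank of $G$ is constant. It is open and dense, because the rank is lower semicontinuous. It has full measure if $\phi$ is analytic.

**Definition 1 (Generalised inverse).** A *generalised inverse* is a matrix field $G^+$ with $GG^+G=G$. Its *natural parameter gradient* is $G^+(\xi)\nabla_\xi\mathcal L$, and its *horizontal space* is $H_\xi=\operatorname{im}(G^+(\xi)G(\xi))$. We reserve the symbol $G^\dagger$ for the MP inverse.

Let $f\colon\Theta\to U$ be a $C^1$ diffeomorphism from an open subset of $\mathbb R^d$ onto an open set $U\subset\Xi_0$. The Gram matrix $G_\psi$ and the gradient $\nabla_\theta\mathcal L$ of $\psi=\phi\circ f$ involve only first derivatives, so they are defined and continuous.

**Definition 2 (Realisation).** The reparametrisation $f$ *realises* $G^+$ on $U$ if
$$df_\theta\big(G_\psi^\dagger(\theta)\nabla_\theta\mathcal L\big)=G^+(\xi)\nabla_\xi\mathcal L \tag{1}$$
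for every objective $\mathcal L$ and every $\xi=f(\theta)\in U$.

Our main result is the following.

**Theorem 1.** *Let $G^+$ be a continuous generalised inverse on $\Xi_0$, and let $\eta\colon\Xi\to(0,\infty)$ be continuous. There is a homeomorphism $f\colon\Xi\to\Xi$ with $|f^{-1}(\xi)-\xi|\le\eta(\xi)$ that restricts to a $C^1$ diffeomorphism of $\Xi_0$ and realises $G^+$ on $\Xi_0$.*

*Moreover, $f^{-1}$ is the limit in $C^1_{\rm loc}(\Xi_0)$ of smooth diffeomorphisms of $\Xi$. Each of them satisfies the same bound and equals the identity outside a compact subset of $\Xi_0$.*

If $G$ has constant rank, $f$ is therefore a $C^1$ diffeomorphism of the whole parameter space.

#### Example 1

Let $\gamma$ be any continuous Riemannian metric on $\Xi$, and select the solution of $Gv=\nabla_\xi\mathcal L$ with the smallest $\gamma$-norm. This is the solution that is $\gamma$-orthogonal to $V$. By Lemma 1 below and Theorem 1, the same solution has the smallest Euclidean norm in suitable global $C^1$ coordinates on $\Xi_0$. The curvature of $\gamma$ is no obstruction.

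The proof of Theorem 1 rests on four lemmas. The first removes the objective and the metric $g$ from the problem.

**Lemma 1.** *The space $H_\xi$ is a complement of $V_\xi$, and every continuous (or smooth) field of complements on $\Xi_0$ comes from a continuous (or smooth) generalised inverse. A reparametrisation $f$ realises $G^+$ if and only if $u=f^{-1}$ satisfies*
$$du_\xi(V_\xi)\perp du_\xi(H_\xi)\qquad\text{for all }\xi\in U. \tag{2}$$

*Proof.* The matrix $G^+G$ is idempotent with kernel $V$, so it is the projection onto $H$ along $V$. Conversely, if $Q$ is any projection with kernel $V$, then $G^+=QG^\dagger$ satisfies $GG^+G=G$ and $G^+G=Q$. On $\Xi_0$ the field $G^\dagger$ is as regular as $G$.

As $\mathcal L$ varies, $\nabla_\xi\mathcal L$ runs through $V^\perp=\operatorname{im}G$. The right side of (1) is the unique solution of $Gv=\nabla_\xi\mathcal L$ in $H$. With $F=du_\xi$ we have
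$$G_\psi=F^{-T}GF^{-1},\qquad \nabla_\theta\mathcal L=F^{-T}\nabla_\xi\mathcal L,\qquad \ker G_\psi=FV.$$
Hence the left side of (1) is the unique solution of the same system in the complement $\{v:Fv\perp FV\}$. The two solutions agree for all $\mathcal L$ exactly when the two complements agree. ∎

Write $Q=G^+G$ and $P=I-Q$. Let $\mathrm{GL}^+$ be the set of $d\times d$ matrices with positive determinant, and let $\mathbb T=\mathbb R/\mathbb Z$. Matrix norms are operator norms. For $\xi\in\Xi_0$, $F\in\mathrm{GL}^+$ and $\zeta\in\mathbb R^d$ define
$$B(\xi,F)=(FP)^T(FQ),\qquad M_\zeta(\xi)=(P^T\zeta)(Q^T\zeta)^T .$$
Condition (2) says that $B(\xi,du_\xi)=0$. The next lemma changes $B$ by an arbitrary non-negative multiple of $M_\zeta$.

**Lemma 2.** *Let $U_\zeta=\{\xi\in\Xi_0:M_\zeta(\xi)\neq0\}$. There is a continuous map*
$$w\colon U_\zeta\times\mathrm{GL}^+\times[0,\infty)\times\mathbb T\to\mathbb R^d,\qquad w=w(\xi,F,c,t),$$
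*which has mean zero in $t$, vanishes for $c=0$, and satisfies*
$$F+w\zeta^T\in\mathrm{GL}^+,\qquad B(\xi,F+w\zeta^T)=B(\xi,F)+cM_\zeta(\xi).$$

*Proof.* Put $\alpha=P^T\zeta$ and $\beta=Q^T\zeta$, so that $\zeta=\alpha+\beta$. These vectors are non-zero and lie in complementary subspaces. Therefore $a=F^{-T}\alpha$ and $b=F^{-T}\beta$ span a plane $E$. Let $a^*,b^*$ be the basis of $E$ dual to $a,b$, and put $\mu=(a^*+b^*)/2$.

For $w\in E$ we have $F^Tw=\langle w,a^*\rangle\alpha+\langle w,b^*\rangle\beta$. Using $P^T\beta=Q^T\alpha=0$ and $\langle a+b,\mu\rangle=1$, we obtain
$$\begin{aligned}
B(\xi,F+w\zeta^T)-B(\xi,F)&=\big(\langle w,a^*+b^*\rangle+|w|^2\big)\alpha\beta^T=\big(|\mu+w|^2-|\mu|^2\big)M_\zeta,\\
\det(F+w\zeta^T)&=\big(1+\langle a+b,w\rangle\big)\det F=\langle a+b,\mu+w\rangle\det F .
\end{aligned}$$
So we need a loop $z=\mu+w$ with mean $\mu$ on the open half circle
$$\{z\in E:\ |z|=R,\ \langle a+b,z\rangle>0\},\qquad R=\sqrt{|\mu|^2+c}.$$

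The vectors $e_1=(a^*-b^*)/|a^*-b^*|$ and $e_2=(a+b)/|a+b|$ form an orthonormal basis of $E$. In this basis $\mu=\mu_1e_1+\mu_2e_2$ with $\mu_2>0$. The function $I_0(r)=\int_0^1\cosh(r\cos2\pi\tau)\,d\tau$ is a homeomorphism from $[0,\infty)$ onto $[1,\infty)$. Define $\sigma_0$, $r$ and $\sigma(\tau)$ by
$$\tanh\sigma_0=\frac{\mu_1}{R},\qquad I_0(r)=\frac{\sqrt{\mu_2^2+c}}{\mu_2},\qquad \sigma(\tau)=\sigma_0+r\cos2\pi\tau .$$
The means of $\cosh\sigma$ and $\sinh\sigma$ in $\tau$ are $I_0(r)\cosh\sigma_0$ and $I_0(r)\sinh\sigma_0$. Set
$$z=R\,\frac{\sinh\sigma(\tau)\,e_1+e_2}{\cosh\sigma(\tau)},\qquad t=\frac{1}{I_0(r)\cosh\sigma_0}\int_0^\tau\cosh\sigma .$$
The map $\tau\mapsto t$ is a homeomorphism of $\mathbb T$. As a function of $t$, the loop $z$ lies on the half circle and depends continuously on all the data. Since $R/\cosh\sigma_0=\sqrt{\mu_2^2+c}$,
$$\int_{\mathbb T}z\,dt=R\tanh\sigma_0\,e_1+\frac{R}{I_0(r)\cosh\sigma_0}\,e_2=\mu .$$
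If $c=0$, then $r=0$, so $z$ is constant and equal to $\mu$. ∎

*Remark 1.* Kuiper's corrugation also oscillates along a circular arc. Here the circle lies in the image of $F$. This is possible because the inner products within $V$ and within $H$ are free to change. The hyperbolic parametrisation keeps the loop inside the half circle however large $c$ is.

The next lemma plays the role of Nash's decomposition into primitive metrics.

**Lemma 3.** *There are vectors $\zeta_1,\zeta_2,\dots$, compact sets $S_j\subset U_{\zeta_j}$ forming a locally finite family in $\Xi_0$, and continuous functions $c_j\colon\Xi_0\times\mathrm{GL}^+\to[0,\infty)$ such that*
$$B(\xi,F)+\sum_jc_j(\xi,F)\,M_{\zeta_j}(\xi)=0 .$$
*The function $c_j$ vanishes whenever $\xi\notin S_j$ or $B(\xi,F)=0$.*

*Proof.* By a locally finite partition of unity with compact supports, it suffices to find a finite decomposition near a given point $\xi_0$. If $P$ or $Q$ vanishes there, then $B=0$ nearby and there is nothing to do.

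Otherwise choose bases $(\alpha_i)$ of $\operatorname{im}P(\xi_0)^T$ and $(\beta_l)$ of $\operatorname{im}Q(\xi_0)^T$, and let $M^\pm_{il}=M_{\alpha_i\pm\beta_l}$. Then $M^\pm_{il}(\xi_0)=\pm\alpha_i\beta_l^T$. Near $\xi_0$ all these matrices are non-zero, and the $M^+_{il}$ form a basis of the space $\{P^TNQ:N\in\mathbb R^{d\times d}\}$, whose dimension is locally constant. We can therefore write
$$-B=\sum b_{il}M^+_{il},\qquad -\sum M^-_{il}=\sum\kappa_{il}M^+_{il}$$
with continuous coefficients $b_{il}(\xi,F)$ and $\kappa_{il}(\xi)$. As $\kappa_{il}(\xi_0)=1$, we may assume $\kappa_{il}\ge\frac12$. With $\Lambda=2\max|b_{il}|$ we get
$$-B=\sum(b_{il}+\Lambda\kappa_{il})M^+_{il}+\Lambda\sum M^-_{il}.$$
These coefficients are non-negative and vanish when $B=0$. ∎

Let $w_j$ be the map of Lemma 2 for $\zeta_j$. For $s\in[0,1]$ and $\mathbf t=(t_j)\in\mathbb T^{\mathbb N}$ define
$$F_0=F,\qquad F_j=F_{j-1}+w_j\big(\xi,F_{j-1},s\,c_j(\xi,F),t_j\big)\,\zeta_j^T, \tag{3}$$
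where the added term is read as zero for $\xi\notin S_j$. Locally in $\xi$ only finitely many terms are non-zero. The final matrix $\Phi(\xi,F,s,\mathbf t)\in\mathrm{GL}^+$ is thus continuous in all variables, and
$$B(\xi,\Phi)=(1-s)B(\xi,F).$$
If $B(\xi,F)=0$, then $\Phi=F$. Hence
$$\rho(\xi,F)=\|B(\xi,F)\|+\max_{s,\mathbf t}\big\|\Phi(\xi,F,s,\mathbf t)F^{-1}-I\big\|$$
is a continuous function that vanishes exactly where $B$ does.

**Lemma 4.** *Let $u\colon\Xi_0\to\mathbb R^d$ be smooth with $\det du>0$, let $K\subset\Xi_0$ be compact, let $\varepsilon>0$, and let $\eta$ be positive and continuous on $\Xi_0$. There is a smooth map $u'$ with $\det du'>0$, equal to $u$ outside a compact set, such that*
$$|u'-u|\le\varepsilon\eta\quad\text{and}\quad\|du'\,du^{-1}-I\|\le\rho(\xi,du)+\varepsilon\quad\text{on }\Xi_0,$$
*and $\rho(\xi,du')\le\varepsilon$ on $K$.*

*Proof.* Choose a continuous $\chi\colon\Xi_0\to[0,1]$ that equals $1$ on $K$ and is supported in the interior of a compact set $K'\subset\Xi_0$. Choose $J$ such that $S_j\cap K'=\emptyset$ for $j>J$.

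Given $\delta>0$, we construct smooth maps $v_0=u,v_1,\dots,v_J$. Suppose that $v_{j-1}$ has been constructed and has positive Jacobian determinant. The function
$$W_j(\xi,t)=w_j\big(\xi,dv_{j-1}(\xi),\chi(\xi)c_j(\xi,du_\xi),t\big)$$
is continuous, has mean zero in $t$, and vanishes where $\chi$ does. Mollification gives a smooth uniform approximation $\widetilde W_j$ with mean zero in $t$ and support in $K'\times\mathbb T$. Its primitive $\Gamma_j(\xi,t)=\int_0^t\widetilde W_j(\xi,\tau)\,d\tau$ is periodic in $t$. Put
$$v_j(\xi)=v_{j-1}(\xi)+\frac1{N_j}\Gamma_j\big(\xi,t_j(\xi)\big),\qquad t_j(\xi)=N_j\langle\zeta_j,\xi\rangle .$$
Taking first $\widetilde W_j$ close to $W_j$ and then $N_j$ large, we achieve
$$|v_j-v_{j-1}|\le\delta,\qquad \big\|dv_j-dv_{j-1}-W_j(\xi,t_j(\xi))\zeta_j^T\big\|\le\delta. \tag{4}$$

We compare $dv_j(\xi)$ with the matrix $F_j$ of (3) for $F=du_\xi$, $s=\chi(\xi)$ and the phases $t_j(\xi)$. For $\xi\in K'$, all the $F_j$ lie in a compact subset of $\mathrm{GL}^+$ that depends neither on $\delta$ nor on the phases. Let $\mathcal C\subset\mathrm{GL}^+$ be a compact neighbourhood of it. The $J$ maps
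$$(\xi,F',t)\mapsto F'+w_j\big(\xi,F',\chi(\xi)c_j(\xi,du_\xi),t\big)\zeta_j^T$$
do not depend on $\delta$ and are uniformly continuous on $K'\times\mathcal C\times\mathbb T$. By (4) and induction on $j$, we have $\sup_{K'}\|dv_j-F_j\|\to0$ as $\delta\to0$. In particular $dv_j\in\mathcal C$ on $K'$ for small $\delta$, so the construction continues up to $j=J$.

Set $u'=v_J$, which equals $u$ outside $K'$. We have $\|F_J\,du^{-1}-I\|\le\rho(\xi,du)$ on $K'$. On $K$ we have $s=1$, and so $\rho(\xi,F_J)=0$. The three estimates follow for small $\delta$, the last one by uniform continuity of $\rho$ on $K\times\mathcal C$. ∎

*Proof of Theorem 1.* On $\Xi_0$ we decrease $\eta$ so that
$$\eta(\xi)\le\min\{1,\tfrac12\operatorname{dist}(\xi,\mathbb R^d\setminus\Xi_0)\}. \tag{5}$$
Let $K_1\subset K_2\subset\cdots$ be compact subsets of $\Xi_0$ whose interiors cover $\Xi_0$. Put $u_0=\mathrm{id}$, and obtain $u_m$ from $u_{m-1}$ by Lemma 4 with $K=K_m$ and $\varepsilon=2^{-m-2}$. Then $|u_m-\mathrm{id}|\le\eta$, and $u_m$ converges uniformly to a map $u$.

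For $l\ge m$ we have
$$\|du_{l+1}\,du_l^{-1}-I\|\le2^{-l-2}+2^{-l-3}\qquad\text{on }K_m .$$
These bounds are summable and smaller than $\frac12$. Hence both $du_l$ and $du_l^{-1}$ converge uniformly on $K_m$. So $u$ is $C^1$ with $\det du>0$. Since $\|B(\xi,du_l)\|\le2^{-l-2}$ on $K_m$, the map $u$ satisfies (2).

It remains to show that $u$ is a bijection of $\Xi_0$. By (5), the maps $h_s=(1-s)\,\mathrm{id}+su$, $0\le s\le1$, send each component of $\Xi_0$ into itself. They move points by at most $1$ and increase the distance to $\mathbb R^d\setminus\Xi_0$ by a factor of at most $\frac32$. So they form a proper homotopy, and $u$ has degree one on each component. As $\det du>0$, every point has exactly one preimage. Thus $u$ is a $C^1$ diffeomorphism of $\Xi_0$. The same argument applies to each $u_m$.

Extend $u$ and the $u_m$ by the identity to $\Xi$. The $u_m$ become smooth diffeomorphisms of $\Xi$. By (5), $u$ becomes a continuous bijection of $\Xi$, and hence a homeomorphism by invariance of domain. By Lemma 1, $f=u^{-1}$ realises $G^+$ on $\Xi_0$. ∎

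## 3 Regularity properties of the reparametrisation

We now ask when the reparametrisation can be more regular. Fix $\xi_0\in\Xi_0$, let $n$ be the rank of $G(\xi_0)$, put $k=d-n$, and assume $n,k\ge1$.

The constant rank theorem gives coordinates $(x,y)\in\mathbb R^n\times\mathbb R^k$ on a neighbourhood $U$ of $\xi_0$, centred at $\xi_0$, in which $V$ is spanned by the fields $\partial_\alpha=\partial/\partial y^\alpha$. A field of complements $H$ is described by a $k\times n$ matrix function $A$ through the frame
$$X_i=\frac{\partial}{\partial x^i}+A_i^\alpha\,\partial_\alpha ,$$
where repeated indices are summed. By Lemma 1 every $A$ occurs, and (2) becomes
$$\langle\partial_\alpha u,X_iu\rangle=0\qquad(1\le\alpha\le k,\ 1\le i\le n). \tag{6}$$

**Theorem 2.**

*(a) Suppose that $\mathcal Z$, $g$ and $\phi$ are analytic. Then every analytic generalised inverse near $\xi_0$ is realised on some neighbourhood of $\xi_0$ by an analytic reparametrisation if and only if $(n-1)(k-1)\le1$.*

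*(b) Suppose that $(n-1)(k-1)\ge2$, and let $s>d^2/(nk-d)$ be an integer. For all $A$ in a residual subset of $C^\infty(U,\mathbb R^{k\times n})$, there is no realisation of class $C^s$ on any non-empty open subset of $U$.*

*(c) Suppose that $n,k\ge11$. Then some smooth generalised inverse on $U$ has no realisation of class $C^2$ on any neighbourhood of $\xi_0$.*

Generalised inverses form an affine space, so the example in (c) can be patched with $G^\dagger$ to one defined on all of $\Xi_0$. Hence $C^1$ cannot be replaced by $C^2$ in Theorem 1, even when $\phi$ is linear.

### 3.1 Obstructions to regular reparametrisations

*Proof of (b).* Let $h_{\alpha\beta}=\langle\partial_\alpha u,\partial_\beta u\rangle$, which is positive definite. Equation (6) gives
$$A_i^\alpha=-(h^{-1})^{\alpha\beta}\langle\partial_\beta u,\partial u/\partial x^i\rangle.$$
So at each point the $(s-1)$-jet of $A$ is a fixed rational function of the $s$-jet of $u$. The dimensions of the two jet spaces have ratio
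$$\frac{d\binom{d+s}{d}}{nk\binom{d+s-1}{d}}=\frac{d(d+s)}{nks}<1 .$$
The components of this rational function are therefore algebraically dependent. In other words, a non-zero polynomial $\Pi$ vanishes on the $(s-1)$-jet of $A$ wherever a $C^s$ realisation exists.

For a fixed point, the set of $A$ whose jet there is not a zero of $\Pi$ is open. It is also dense, as one sees by adding small polynomials to $A$. Intersecting these sets over a countable dense set of points proves (b). ∎

*Proof of (c).* Take $A_j^\gamma=\frac12T^\gamma_{\alpha ij}\,y^\alpha x^i$, with constants $T^\gamma_{\alpha ij}=-T^\gamma_{\alpha ji}$. Then
$$[X_i,X_j]=\Omega_{ij}^\gamma\partial_\gamma,\qquad \Omega^\gamma_{ij}=T^\gamma_{\alpha ij}y^\alpha+O(|(x,y)|^3).$$
Let $u$ be a $C^2$ local diffeomorphism that solves (6) near the origin. The maps $q_i=X_iu$ and $r_{ij}=\Omega^\gamma_{ij}\partial_\gamma u$ are $C^1$. Since $[\partial_\alpha,X_i]$ lies in $V$, equation (6) gives
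$$\langle\partial_\alpha q_i,q_j\rangle=\langle X_i\partial_\alpha u,q_j\rangle=-\langle\partial_\alpha u,X_iq_j\rangle .$$
Antisymmetrising in $i$ and $j$ yields
$$\langle\partial_\alpha q_i,q_j\rangle-\langle\partial_\alpha q_j,q_i\rangle=-\langle\partial_\alpha u,r_{ij}\rangle. \tag{7}$$

For $C^1$ maps $a,b$, smooth approximation shows that
$$\partial_\beta\langle\partial_\alpha a,b\rangle-\partial_\alpha\langle\partial_\beta a,b\rangle=\langle\partial_\alpha a,\partial_\beta b\rangle-\langle\partial_\beta a,\partial_\alpha b\rangle$$
in the sense of distributions. Applying this to (7) gives an identity between continuous functions, which therefore holds pointwise. At the origin it reads
$$2\langle\partial_\alpha q_i,\partial_\beta q_j\rangle-2\langle\partial_\beta q_i,\partial_\alpha q_j\rangle=T^\gamma_{\alpha ij}h_{\gamma\beta}-T^\gamma_{\beta ij}h_{\gamma\alpha}.$$

It follows that $T$ is a smooth function of the matrix $h(0)$, the vectors $\partial_\alpha q_i(0)$, and the part of $T^\gamma_{\alpha ij}h_{\gamma\beta}(0)$ that is symmetric in $\alpha,\beta$. These data consist of
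$$\binom{k+1}2+dnk+\binom{k+1}2\binom n2$$
numbers, while $T$ ranges over a space of dimension $k^2\binom n2$. The first number is smaller than the second exactly when
$$(n-5)(k-5)>24+\frac{2(k+1)}n ,$$
and this holds for $n,k\ge11$. The tensors $T$ that admit a $C^2$ realisation then lie in a set of measure zero. ∎

### 3.2 Analytic reparametrisations

*Proof of (a).* The coordinates $(x,y)$ can be chosen analytic. If $(n-1)(k-1)\ge2$, take a polynomial $A$ whose jet at $\xi_0$ is not a zero of $\Pi$. The corresponding generalised inverse $QG^\dagger$ is analytic and has no analytic realisation near $\xi_0$.

Suppose next that $n=1$ or $k=1$. Then one of $V,H$ is a line field. Choose analytic coordinates $(t,z)\in\mathbb R\times\mathbb R^{d-1}$ centred at $\xi_0$ in which this line field is spanned by $\partial_t$, and the other distribution by fields $\partial_{z^i}+a_i\partial_t$ with $a_i(0)=0$. For $u=(t,v(t,z))$, condition (2) is
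$$\langle\partial_tv,\partial_{z^i}v\rangle+a_i\big(1+|\partial_tv|^2\big)=0\qquad(1\le i\le d-1).$$
Near $(t,z)=0$, $D_zv=I$ and $\partial_tv=0$, the implicit function theorem solves these equations for $\partial_tv$. The Cauchy–Kovalevskaya theorem then gives an analytic solution with $v(0,z)=z$. It satisfies $du_0=I$, so $u$ is a local diffeomorphism.

The only remaining case is $n=k=2$. It requires an additional equation of second order and is treated in Appendix A. ∎

## 4 Practical considerations

#### Trajectories of the Moore–Penrose method

Equation (1) identifies two vector fields, so it also identifies their flows. The low regularity of $f$ does not prevent the discrete method from following them.

**Proposition 1.** *Let $G^+$ be smooth on $\Xi_0$, let $f$ be as in Theorem 1, and put $\psi=\phi\circ f$. Let $\xi\colon[0,T]\to\Xi_0$ solve $\dot\xi=-G^+(\xi)\nabla_\xi\mathcal L$. Then the iterates*
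$$\theta_0=f^{-1}(\xi(0)),\qquad\theta_{j+1}=\theta_j-h\,G_\psi^\dagger(\theta_j)\nabla_{\theta_j}\mathcal L$$
*satisfy $\max_{jh\le T}|f(\theta_j)-\xi(jh)|\to0$ as $h\to0$.*

*Proof.* The field $-G^\dagger_\psi\nabla\mathcal L$ is continuous on $\Xi_0$. By (1), $f$ maps its integral curves to those of a smooth field, so they are determined by their initial points. Stop the Euler polygons when they leave a compact neighbourhood in $\Xi_0$ of the curve $f^{-1}\circ\xi$. By the Arzelà–Ascoli theorem, every sequence of step sizes tending to zero has a subsequence along which the polygons converge to an integral curve, up to the limiting stopping time. By uniqueness this curve is $f^{-1}\circ\xi$. It stays in the interior of the neighbourhood, so no stopping occurs for small $h$, and the whole family converges. ∎

Smooth reparametrisations achieve (1) up to an arbitrarily small error. Indeed, by the proof of Lemma 1 the left side of (1) depends continuously on $du_\xi$. Along the smooth approximations in Theorem 1 it therefore converges to $G^+\nabla\mathcal L$ locally uniformly on $\Xi_0$. The obstructions of Theorem 2 concern only exact equality.

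#### Leaving the parameter space

The MP flow can leave $\Xi$ while the natural gradient flow on the model still exists. For instance, let $\Xi$ be the open unit disc, $\phi(\xi)=\xi^1$ and $\mathcal L(p)=p$. The MP flow moves horizontally. If $\xi^2\ne0$, it reaches the boundary circle while $\phi(\xi)$ is still inside the model $(-1,1)$. For fibre bundles, a single reparametrisation removes this defect for all objectives.

**Proposition 2.** *Suppose that $\mathcal M=\phi(\Xi)$ is an embedded submanifold and that $\phi\colon\Xi\to\mathcal M$ is a smooth fibre bundle. Then there is a $C^1$ diffeomorphism $f$ of $\Xi$, uniformly as close to the identity as desired, with the following property. For every objective and every initial parameter, the MP flow of $\phi\circ f$ exists as long as the natural gradient flow on $\mathcal M$ does, and is mapped onto it.*

*Proof.* Every smooth fibre bundle has a smooth complement $H$ of $V$ for which every smooth curve in the base lifts horizontally, on its whole domain and from any starting point in the fibre [3, Theorem 3]. Take a smooth $G^+$ with this horizontal space. By [13, Theorem 1], $d\phi(G^+\nabla\mathcal L)$ is the Riemannian gradient of $\mathcal L|_{\mathcal M}$. So the trajectories of $-G^+\nabla\mathcal L$ are the horizontal lifts of natural gradient trajectories. Now apply Theorem 1, noting that $\Xi_0=\Xi$. ∎

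## 5 Conclusion

We have determined how far the MP natural parameter gradient is from being invariant on the parameter space. Where the rank is locally constant, $C^1$ reparametrisations turn it into the natural parameter gradient of any continuous generalised inverse, and smooth reparametrisations do so up to an arbitrarily small error. Exact realisation can fail in $C^2$. In the analytic category it is always locally possible precisely when the rank is one, the corank is one, or both equal two. We have not determined the optimal Hölder regularity between $C^1$ and $C^2$, nor proved the existence part of Theorem 2(a) for smooth data.

## A Appendix: the case $n=k=2$

We complete the proof of Theorem 2(a). As in the block diagonalisation problem of [6], the four equations imply a compatibility condition. We use it to pass to a system of second order, following the idea of Janet's proof of local isometric embedding [8].

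**The equations.** Choose an analytic function $t$ that vanishes at $\xi_0$ and whose differential is non-zero on both $V$ and $H$. Choose analytic frames $Y_1,Y_2$ of $V$ and $Z_1,Z_2$ of $H$ with
$$Y_1t=Z_1t=1,\qquad Y_2t=Z_2t=0.$$
Write $Y=Y_2$, $Z=Z_2$ and $W=(Y_1-Z_1)/2$. These three fields are tangent to the level sets of $t$. Take analytic coordinates $(t,z_1,z_2,z_3)$ centred at $\xi_0$ such that $\partial_t=(Y_1+Z_1)/2$, and such that $W,Y,Z$ equal $\partial_{z_1},\partial_{z_2},\partial_{z_3}$ at the origin.

We must make the four functions $e_{ab}=\langle Y_au,Z_bu\rangle$ vanish. Explicitly,
$$e_{11}=|u_t|^2-|Wu|^2,\quad e_{12}=\langle u_t+Wu,Zu\rangle,\quad e_{21}=\langle Yu,u_t-Wu\rangle,\quad e_{22}=\langle Yu,Zu\rangle .$$
Consider
$$q=Y_1Z_1e_{22}-Y_1Z_2e_{21}-Y_2Z_1e_{12}+Y_2Z_2e_{11}.$$
The third derivatives of $u$ cancel by antisymmetry, which leaves
$$q=2\langle Y_1Z_2u,Y_2Z_1u\rangle-2\langle Y_1Z_1u,Y_2Z_2u\rangle+\dots$$
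The omitted terms are affine in the second derivatives of $u$, with coefficients depending only on the point and on $du$. Hence the second-order system
$$\partial_te_{11}=\partial_te_{12}=\partial_te_{21}=q=0 \tag{8}$$
is affine in $u_{tt}$. The four coefficient vectors of $u_{tt}$ are
$$2u_t,\qquad Zu,\qquad Yu,\qquad -2YZu+\ell, \tag{9}$$
where $\ell$ depends only on the point and on $du$.

We also need $e_*=\partial_te_{22}-Ye_{12}-Ze_{21}$. Expanding gives
$$e_*=-\langle u_t,(YZ+ZY)u\rangle-\langle YWu,Zu\rangle+\langle ZWu,Yu\rangle+\dots,$$
where the omitted terms involve only first derivatives of $u$ in $z$. In particular, $e_*$ contains no derivatives of $u_t$.

**The Cauchy data.** We construct data $u=v(z)$ and $u_t=\nu(z)$ on $\{t=0\}$. Let $E_0,\dots,E_3$ be the standard basis of $\mathbb R^4$. For constants $\kappa_0,\kappa_1$ put
$$v=z_1E_1+z_2E_2+\big(z_3+\sigma(z)\big)E_3+z_2z_3(\kappa_0E_0+\kappa_1E_1).$$
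The condition $\langle Yv,Zv\rangle=0$ is a first-order equation for $\sigma$. At $z=0$ it reads $\partial_{z_2}\sigma\,(1+\partial_{z_3}\sigma)=0$, so it can be solved for $\partial_{z_2}\sigma$ near $(z,d\sigma)=0$. The Cauchy–Kovalevskaya theorem gives an analytic solution with $\sigma=0$ on $\{z_2=0\}$ and $d\sigma_0=0$. The constants $\kappa_0,\kappa_1$ enter this equation only through terms of order $|z|^2$. The $2$-jet of $\sigma$ at the origin is therefore independent of them.

At $z=0$ and $\nu=E_0$ we have $e_{11}=e_{12}=e_{21}=0$. There $e_*=-2\kappa_0+C$ with $C$ independent of $\kappa_0,\kappa_1$, and we choose $\kappa_0=C/2$. The gradients of $e_{11},e_{12},e_{21},e_*$ with respect to $\nu$ at this point are
$$2E_0,\qquad E_3,\qquad E_2,\qquad -(YZ+ZY)v(0).$$
The first three agree with the first three vectors in (9). In both lists, the $E_1$-component of the fourth vector is $-2\kappa_1$ plus a constant. For large $\kappa_1$ both lists are therefore bases of $\mathbb R^4$.

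The implicit function theorem now gives an analytic $\nu(z)$ with $\nu(0)=E_0$ and $e_{11}=e_{12}=e_{21}=e_*=0$ on $\{t=0\}$. With these data, all $e_{ab}$ vanish on $\{t=0\}$, and so does $\partial_te_{22}=e_*+Ye_{12}+Ze_{21}$.

**The solution.** Since (9) is a basis at the origin, system (8) can be solved for $u_{tt}$. The Cauchy–Kovalevskaya theorem gives an analytic solution $u$ with the data above. The first three equations of (8) show that $e_{11}$, $e_{12}$ and $e_{21}$ vanish identically. The fourth then becomes
$$Y_1Z_1e_{22}=0 .$$
The hypersurface $\{t=0\}$ is non-characteristic for this linear equation, and the analytic function $e_{22}$ has zero Cauchy data on it. Hence $e_{22}=0$, and $u$ satisfies (2).

Finally, $du_0$ maps the coordinate basis to $E_0,\dots,E_3$. So $u$ is an analytic local diffeomorphism, and its inverse is the required reparametrisation. ∎
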